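# Ideal hereditary denoising in hyperbolic wavelet bases and the exact price of dimension under the $L_p$-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian white noise model on $[0,1)^d$, with fixed dimension $d$ and noise level $\varepsilon$, under the true $L_p$-risk, $1<p<\infty$. The benchmark is the oracle that selects the best hereditary set of hyperbolic wavelet coefficients. We construct a keep-or-kill estimator, computable in almost linear time, that mimics this oracle as closely as any estimator can, up to constants. For $p\le2$ its risk is within a constant factor of the oracle risk, for every signal. For $p>2$ the optimal factor is $(\log\varepsilon^{-1})^{1/2}$. If the oracle is instead evaluated in $L_s$, $2<p<s<\infty$, the optimal factor is bounded for $d=1$ and is $(\log\log\varepsilon^{-1})^{(1/2-\vartheta)_+}$ for every $d\ge2$, where $1/p=\vartheta/2+(1-\vartheta)/s$. At the usual thresholding rates, the maxiset of the new estimator contains those of the hyperbolic hard thresholding and hard tree estimators, with no restriction linking $d$ and $p$.

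*Keywords:* Anisotropy; Heredity; Hyperbolic wavelet basis; Information pooling; Maxiset; Oracle inequality

## 1. Introduction

Hyperbolic wavelet bases are tensor products of univariate bases with a separate scale for each variable [10]. Neumann and von Sachs [20] and Neumann [19] showed that thresholding in these bases adapts to smoothness that differs from one axis to another. Block thresholding and model selection in the same bases are studied in [5] and [1].

In one dimension, a thresholding rule can be improved by pooling information along the dyadic tree [3,6]. Autin, Claeskens and Freyermuth [4] carried this idea to hyperbolic bases, where a coefficient has several parents. They proved that the maxiset of their hard tree estimator contains that of hard thresholding when $d\le pc$, where $p$ is the index of the loss and $c$ is the power of the logarithm in the threshold. In higher dimensions they needed a structural assumption, which they attributed to a curse of dimensionality for information pooling.

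That work raises two questions. Does the curse belong to the problem, or only to one estimator? And what happens under the true $L_p$-risk? In [4] that risk is replaced by a sequential Besov risk. Hyperbolic bases are not greedy in $L_p$ for $p\ne2$ [21], so the general theory of [16] does not apply to them.

We answer both questions by comparing estimators with the oracle that knows the best hereditary set. The closest earlier results are the following.

- Against the oracle that may keep any set of coefficients, a logarithmic loss is unavoidable [12]. The inequality of Donoho [11] for anisotropic partitions also has a logarithm.
- For $p=2$, model selection removes the logarithm for families of exponential cardinality, such as trees [7]. This argument is Hilbertian.
- For general $p$, Juditsky [15] obtained exact adaptive rates with data-driven thresholds in one dimension.
- Lepski [18] proved an $L_p$ oracle inequality for kernels with varying anisotropic bandwidths. Its logarithm-free form measures the stochastic error in a stronger norm $L_s$, $s>p$, and imposes a summability condition on the level sets of the bandwidth.

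We impose no condition on the hereditary set. For all $1<p\le s<\infty$ and all $d$, we determine the order of the smallest achievable ratio between the $L_p$-risk of an estimator and the $L_s$-risk of the oracle. One explicit rule, the *cascade estimator*, attains it. For $p\le2$ the ratio is bounded, so the cascade is as good as every hereditary rule at every signal, up to a constant. For $2<p<s$ there can be an obstruction that is absent in dimension one. It is a power of $\log\log\varepsilon^{-1}$, with the same exponent for all $d\ge2$. To our knowledge, both the inequality for $p<2$ and this obstruction are new.

Section 2 describes the bases and heredity, and Section 3 the model and the benchmark. The estimators are defined in Section 4. The results are stated in Section 5 and interpreted in Section 6. Section 7 concludes, and Appendix A contains the proofs.

## 2. Hyperbolic wavelet bases and heredity

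### 2.1. The basis

We start from a periodized Daubechies basis of $L_2([0,1))$; the Haar basis is allowed. A *node* is a triple $R=(i,j,k)$. Here $i\in\{0,1\}^d$ is the orientation, $j\in\mathbb N^d$ satisfies $j_u=0$ whenever $i_u=0$, and $0\le k_u<2^{j_u}$. We set

$$\psi_R(x)=\prod_{u:\,i_u=1}\psi_{j_u,k_u}(x_u),\qquad I_R=\prod_{u=1}^d\big[k_u2^{-j_u},(k_u+1)2^{-j_u}\big).$$

The *scaling node*, for which $i=0$, indexes the constant function. We call $j_1,\dots,j_d$ the *coordinates* of $R$, and $\ell(R)=|j|=j_1+\dots+j_d$ its *depth*. A *level* is the set of the $2^{|j|}$ nodes with given $(i,j)$. For a finite set $A$ of nodes, put

$$\chi_R=2^{\ell(R)}\mathbf 1_{I_R},\qquad N_A=\sum_{R\in A}\chi_R,\qquad\text{so that}\quad\int N_A=\#A .$$

We use two classical facts, valid for $1<p<\infty$. The first is the square function equivalence (see [10]):

$$\Big\|\sum_R a_R\psi_R\Big\|_p\asymp\|a\|_{(p)}:=\Big\|\Big(\sum_Ra_R^2\chi_R\Big)^{1/2}\Big\|_p. \tag{1}$$

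The second concerns $\mathcal Mg(x)$, the supremum of the means of $|g|$ over the dyadic rectangles containing $x$. Iterating the inequality of Fefferman and Stein [13] over the variables gives

$$\Big\|\Big(\sum_l(\mathcal Mg_l)^2\Big)^{1/2}\Big\|_p\lesssim\Big\|\Big(\sum_lg_l^2\Big)^{1/2}\Big\|_p. \tag{2}$$

Unless stated otherwise, implied constants depend only on $d$, the wavelet, the Lebesgue exponents and the constant $\kappa$ of Section 4.

### 2.2. Heredity

If $j_u\ge1$, the *parent of $R$ in direction $u$* is the node of the same orientation obtained by replacing the $u$-th side of $I_R$ with its dyadic parent. Joining each node to its parents gives the hierarchical graph of [4]. Its degree is at most $3d$, and each orientation is a connected component with one *root*, of depth $0$.

Every node counts among its own ancestors and descendants. A set is *hereditary* if it contains all the ancestors of its nodes.

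## 3. Model, ideal risk and maxisets

Projecting the white noise model on the basis, we observe

$$\hat\theta_R=\theta_R+\varepsilon\xi_R,\qquad\theta_R=\langle f,\psi_R\rangle ,$$

where the $\xi_R$ are independent standard Gaussian variables and $0<\varepsilon<e^{-1}$. Let $n=\lceil2\log_2\varepsilon^{-1}\rceil$, so that $n\ge3$. Let $\mathcal T$ be the set of nodes of depth at most $n$, and $\mathcal H$ the family of its hereditary subsets that contain the scaling node.

Write $f_A=\sum_{R\in A}\theta_R\psi_R$ and $\hat f_A=\sum_{R\in A}\hat\theta_R\psi_R$. The risk and the *ideal hereditary risk* are

$$\mathcal R_p(\tilde f,f)=\big(\mathbb E\|\tilde f-f\|_p^p\big)^{1/p},\qquad\rho_p(f)=\min_{A\in\mathcal H}\mathcal R_p(\hat f_A,f).$$

A *hereditary rule* is an estimator $\hat f_{\hat A}$, where $\hat A\in\mathcal H$ depends on the data in an arbitrary way.

**Proposition 3.1.** *Let $1<p<\infty$ and $f\in L_p$. For every $A\in\mathcal H$,*

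$$\mathcal R_p(\hat f_A,f)\asymp\|f-f_A\|_p+\varepsilon\|N_A^{1/2}\|_p .$$

*Moreover, every hereditary rule $\tilde f$ satisfies $\mathcal R_p(\tilde f,f)\gtrsim\rho_p(f)$.*

For $1<p\le s<\infty$ we define the *price of adaptation*

$$\Pi_{p,s}(\varepsilon)=\inf_{\tilde f}\ \sup_{f\in L_s}\frac{\mathcal R_p(\tilde f,f)}{\rho_s(f)},$$

where the infimum is over all estimators. Following [9], the *maxiset* of $\tilde f$ at the rate $v_\varepsilon$ is

$$MS_p(\tilde f,v_\varepsilon)=\Big\{f\in L_p:\ \limsup_{\varepsilon\to0}v_\varepsilon^{-1}\mathcal R_p(\tilde f,f)<\infty\Big\}.$$

## 4. Thresholding and cascade estimators

We first recall the two estimators of [4]. Let $\lambda_\varepsilon=m\varepsilon(\log\varepsilon^{-1})^c$, with $c\ge1/2$ and $m\ge4\sqrt{1+p}$, and let $j(\lambda)=\lceil2\log_2\lambda^{-1}\rceil$. Both estimators keep the scaling node and use only the depths below $j(\lambda_\varepsilon)$. Hard thresholding $\hat f^H$ keeps the nodes with $|\hat\theta_R|>\lambda_\varepsilon$. The hard tree estimator $\hat f^T$ keeps these nodes and all their ancestors.

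Our estimator pools information along spanning forests of the hierarchical graph. Let $\bar n$ be the largest power of two not exceeding $n$, and let $\omega\in\{0,\dots,\bar n-1\}$. For a power of two $h$, a coordinate $j_u$ is *$h$-round* if $j_u=0$ or if $h$ divides $j_u+\omega$.

**Definition 4.1** *(Genealogies).* Let $\omega$ be as above, let $v\in\{1,\dots,d\}$ and let $H\in\{1,2,4,\dots,\bar n\}$. The genealogy $(\omega,v,H)$ assigns one parent to each node that is not a root.

- If $j_v$ is not $H$-round, it takes the parent in direction $v$.
- Otherwise it takes the first direction $u$ that minimizes the $2$-adic valuation of $j_u+\omega$ among those with $j_u\ge1$.

The *line* of $R$ is the resulting path from $R$ to its root, both ends included.

**Definition 4.2** *(Cascade estimator).* Fix $\kappa>0$ and enumerate $\mathcal T$ by nondecreasing depth. For each genealogy, run the following procedure.

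1. Place an empty tank of capacity $1$ at each node.
2. Visit the nodes in turn. Node $R$ pours the amount $\hat\theta_R^2/(\kappa\varepsilon^2)$ into its own tank. Any excess passes to the next tank on its line, and so on.
3. Accept $R$ if part of its own amount overflows the tank of the root.

The cascade estimator $\hat f^C$ keeps the coefficients that are accepted in at least one genealogy, and kills the others.

There are at most $dn(1+\log_2n)$ genealogies, and each costs $O(n\,\#\mathcal T)$ operations. The total cost is therefore linear in $\#\mathcal T$, up to logarithmic factors.

**Remark 4.1.** The overflows obey the recursion of optimal tree pruning (see [11]), and the dynamics is a continuous form of parking on a tree [17]. Averaging over shifted dyadic grids is familiar from low-stretch spanning trees [2]. Unlike pruning, the cascade decides on a node before it sees any deeper one. Ancestors store evidence, but a large deep coefficient never forces their noise into the estimate.

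## 5. Oracle inequalities and maxisets

### 5.1. Admissible sequences

The amount poured by a rejected node stays in the tanks of its line. This leads to the following definition.

**Definition 5.1.** A sequence $t:\mathcal T\to[0,\infty)$ is *admissible* if, for every genealogy and every $M\subset\mathcal T$,

$$\sum_{R\in M}t_R\le\#\bigcup_{R\in M}\operatorname{line}(R). \tag{3}$$

For $A\subset\mathcal T$ and $q>0$, let $K_q(A)$ be the supremum of $\|\sum_{R\in A}t_R\chi_R\|_q$ over admissible $t$.

Since $t\equiv1$ is admissible, $K_q(A)\ge\|N_A\|_q$. The analytic core of the paper consists of converse inequalities. For $1<p\le s<\infty$, set

$$P_{p,s}=\begin{cases}1&\text{if }p\le2,\\ n^{1/2}&\text{if }2<p=s,\\ 1&\text{if }2<p<s\text{ and }d=1,\\ (\log n)^{(1/2-\vartheta)_+}&\text{if }2<p<s\text{ and }d\ge2,\end{cases}\qquad\text{where}\quad\frac1p=\frac\vartheta2+\frac{1-\vartheta}s .$$

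**Proposition 5.1.** *Let $1<p<\infty$, $q=p/2$ and $A\subset\mathcal T$.*

*(a) We always have $K_q(A)\le(n+1)\|N_A\|_q$.*

*(b) If $A$ is a union of levels, then $K_q(A)\lesssim\#A$.*

*(c) If $p\le2$ and $A$ is hereditary, then $K_q(A)\lesssim\|N_A\|_q$.*

*(d) If $2<p<s<\infty$ and $A$ is hereditary, then $K_q(A)\lesssim P_{p,s}^2\|N_A\|_{s/2}$.*

*(e) If $p>2$ and $A$ is the set of ancestors of a set $M$, then $K_q(A)\lesssim n\|N_M\|_q$.*

From now on we assume that

$$\kappa\ge32(p+2)\log(48d). \tag{4}$$

The estimator depends on the loss only through (4), so one value of $\kappa$ serves any bounded range of $p$.

**Proposition 5.2.** *Let $1<p<\infty$ and assume (4). For every $f\in L_p$ and every $A\subset\mathcal T$ containing the scaling node,*

$$\mathcal R_p(\hat f^C,f)\lesssim\|f-f_A\|_p+\varepsilon K_{p/2}(A)^{1/2}.$$

### 5.2. Main results

**Theorem 5.1** *(Oracle inequality). Let $1<p\le s<\infty$ and assume (4). For every $f\in L_s$ and every $0<\varepsilon<e^{-1}$,*

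$$\mathcal R_p(\hat f^C,f)\lesssim\min_{A\in\mathcal H}\Big\{\|f-f_A\|_p+P_{p,s}\,\varepsilon\|N_A^{1/2}\|_s\Big\}\lesssim P_{p,s}\,\rho_s(f).$$

**Theorem 5.2** *(Exact price of adaptation). For every $d\ge1$ and $1<p\le s<\infty$,*

$$\Pi_{p,s}(\varepsilon)\asymp P_{p,s}.$$

As in [4], for $\beta\in(0,\infty)^d$ the Besov body $B^\beta_{p,\infty}$ consists of the $f\in L_p$ such that

$$\sup_{i,j}\ 2^{\max_uj_u\beta_u}\,2^{|j|(1/2-1/p)}\Big(\sum_k|\theta_{(i,j,k)}|^p\Big)^{1/p}<\infty .$$

**Theorem 5.3** *(Maxisets). Let $d\ge1$, $1<p<\infty$ and $0<\alpha<1$, and assume (4).*

*(i) If $p\le2$, then $MS_p(\tilde f,v_\varepsilon)\subset MS_p(\hat f^C,v_\varepsilon)$ for every hereditary rule $\tilde f$ and every rate $v_\varepsilon$.*

*(ii) With $\lambda_\varepsilon$ as in Section 4,*

$$MS_p(\hat f^H,\lambda_\varepsilon^\alpha)\cup MS_p(\hat f^T,\lambda_\varepsilon^\alpha)\subset MS_p(\hat f^C,\lambda_\varepsilon^\alpha).$$

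*(iii) If $\gamma^{-1}=\sum_u\beta_u^{-1}$ and $\alpha=2\gamma/(1+2\gamma)$, then $B^\beta_{p,\infty}\subset MS_p(\hat f^C,\varepsilon^\alpha)$.*

The rate in (iii) is the classical anisotropic minimax rate. Kernel methods are known to attain it adaptively on the corresponding Nikolskii classes [18].

## 6. How much of the curse remains

### 6.1. The case $p\le2$

Take $s=p$. By Theorem 5.1 and Proposition 3.1, no hereditary rule can beat the cascade by more than a constant factor at any signal, even if the rule is designed for that signal. In contrast, $\hat f^H$ and $\hat f^T$ lose a factor of order at least $n^{1/2}$ on the signal $(\lambda_\varepsilon/2)\psi_R$, where $R$ is any root other than the scaling node.

The constants in Theorem 5.1 depend on $d$. For $p=2$, another estimator confines this dependence to a term of parametric order.

**Proposition 6.1.** *There is an absolute constant $C$ such that, in every dimension, some hereditary rule $\tilde f$ satisfies*

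$$\mathbb E\|\tilde f-f\|_2^2\le C\big(\rho_2(f)^2+16^d\varepsilon^2\big)\qquad\text{for all }f\in L_2 .$$

### 6.2. The case $p>2$

The factor $n^{1/2}$ for $s=p$ is unrelated to the dimension. It is the cost of locating an isolated spike. In dimension one it disappears as soon as $s>p$.

The iterated logarithm has a different origin, which we describe informally. When $d\ge2$, at least $n+1$ shapes of rectangles have volume $2^{-n}$. A signal can occupy a fraction of about $1/n$ of the rectangles of each shape and still be almost evenly spread over the cube. Its coefficients can then hide up to the height $\varepsilon\sqrt{\log n}$. The oracle finds them, but pays for about $(\log n)^2$ ancestors per coefficient. The balance between these two costs gives the exponent $1/2-\vartheta$.

Two variables suffice for this construction, and Theorem 5.1 shows that further variables cannot change its order. For $p\ge4$ and $d\ge2$, the price is unbounded for every finite $s$.

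## 7. Conclusion

We have determined the order of the price of ideal hereditary adaptation under the true $L_p$-risk, and attained it with an explicit rule. The dimension affects this order only through a power of $\log\log\varepsilon^{-1}$, which is the same for all $d\ge2$. In particular, pooling can match hard thresholding in the maxiset sense without the restriction $d\le pc$ or any structural assumption.

The endpoints $p=1$ and $p=\infty$, where (1) fails, are not covered. We have made no attempt to optimize the constant in (4).

## Appendix A

Throughout, $q=p/2$ and $r=s/2$. Primes on exponents denote conjugates, and $|E|$ is the Lebesgue measure of a set $E$.

### A.1. Proof of Proposition 3.1

Let $b=\max(q,1)$. For nonnegative random variables $X_R$, the inequalities of Jensen and Minkowski, applied at each point of the cube, give

$$\mathbb E\Big\|\sum_RX_R\chi_R\Big\|_q^q\le\Big\|\sum_R(\mathbb EX_R^b)^{1/b}\chi_R\Big\|_q^q. \tag{A.1}$$

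Taking $X_R=\xi_R^2\mathbf 1\{R\in A\}$ and using (1), we obtain the upper bound for $\mathcal R_p(\hat f_A,f)$.

Given a hereditary rule, let $A$ be the set of nodes that it keeps with probability at least $1/2$. Then $A\in\mathcal H$. Let $e_R$ be the error of the rule on the coefficient $R$. Outside $A$ we have $\mathbb E|e_R|\ge|\theta_R|/2$. On $A$ we have $\mathbb E|e_R|\ge\varepsilon/16$, because $\mathbb P(|\xi_R|\le1/4)\le1/4$.

By (1) and Jensen's inequality, the risk is at least a constant times

$$\|(\mathbb E|e_R|)_R\|_{(p)}\gtrsim\|f-f_A\|_p+\varepsilon\|N_A^{1/2}\|_p .$$

This proves both lower bounds. □

### A.2. Two technical lemmas

**Lemma A.1.** *Let $t$ be admissible and $h>0$. In a level of depth $\ell$, at most $2^{\ell-h+3}$ nodes satisfy $t_R>h$.*

*Proof.* Suppose that there are $K\ge1$ such nodes. In any genealogy, the nodes reached from them after $l$ steps lie in a single level, of depth $\ell-l$. By (3),

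$$hK\le\sum_{l\ge0}\min(K,2^{\ell-l})\le K\big(\log_2(2^\ell/K)+3\big).\qquad□$$

Let $\Sigma_\omega(h)$ be the set of nodes having at most one coordinate that is not $h$-round. A node is *$h$-thick* if at least two of its coordinates are at least $h$. It is *axial* if at most one of its coordinates is nonzero. Averages over $\omega$ refer to the uniform law on $\{0,\dots,\bar n-1\}$.

**Lemma A.2.** *Let $h$ be a power of two, and let $A\subset\mathcal T$ be hereditary.*

*(i) In a genealogy $(\omega,v,H)$ with $H\le h$, a line lowers only coordinates that are not $h$-round, until all of them are. This takes fewer than $dh$ steps. From then on the line stays in $\Sigma_\omega(h)$.*

*(ii) If $h\le n$, a node that is not axial belongs to $\Sigma_\omega(h)$ for a proportion at most $2/h$ of the values of $\omega$.*

*(iii) The $h$-thick nodes of $A$ have at most $d\,\#A/h$ axial ancestors in total. On average over $\omega$, they have at most $(d+2)\#A/h$ ancestors in $\Sigma_\omega(h)$.*

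*Proof.* (i) A coordinate that is not $H$-round is not $h$-round. Also, the valuation of $j_u+\omega$ is smaller for a coordinate that is not $h$-round than for any nonzero $h$-round coordinate. So the rule lowers a coordinate that is not $h$-round whenever there is one. All three assertions follow.

(ii) Fix two nonzero coordinates of the node. One of them must be congruent to $-\omega$ modulo $h$, and $h$ divides $\bar n$.

(iii) If $h>n$ there are no thick nodes. Otherwise let $R$ be an axial ancestor of a thick node of $A$. In some direction $u$, the coordinate of $R$ is $0$ and that of the thick node is at least $h$. Hence $A$ contains $h$ nodes that differ from $R$ only in direction $u$. Each of them determines $R$ once $u$ is known. This proves the first bound, and (ii) then gives the second. □

### A.3. Proof of Proposition 5.1

Fix an admissible $t$, and put $T=\sum_{R\in A}t_R\chi_R$.

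**Proof of (a) and (b).** Applying (3) to a single node gives $t_R\le n+1$, which proves (a). By Lemma A.1, the function $\sum t_R\mathbf 1_{I_R}$, summed over one level, exceeds $h$ on a set of measure at most $2^{3-h}$. Its norm in $L_{\max(q,1)}$ is therefore bounded. Multiplying by $2^{|j|}$ and summing over the levels of $A$ gives (b).

**Proof of (c).** By (3), $\sum_{R\in B}t_R\le\#B$ for every hereditary $B\subset\mathcal T$. This settles the case $q=1$.

For $q<1$ we use a level set decomposition of the kind introduced by Chang and Fefferman [8]. Given $\tau>0$, let $E=\{N_A>\tau\}$. Let $B$ consist of the nodes of $A$ all of whose ancestors $R'$ satisfy $|I_{R'}\cap E|\le|I_{R'}|/2$. Then $B$ is hereditary, and

$$\sum_{R\in B}t_R\le\#B\le2\int_{E^c}N_A .$$

The rectangles of $A\setminus B$ lie in $\{\mathcal M\mathbf 1_E>1/2\}$, whose measure is at most $C|E|$ by (2). Markov's inequality now gives

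$$|\{T>\tau\}|\le C|\{N_A>\tau\}|+\frac2\tau\int N_A\mathbf 1\{N_A\le\tau\}.$$

Multiplying by $q\tau^{q-1}$ and integrating in $\tau$, we get $\int T^q\le\big(C+\frac{2q}{1-q}\big)\int N_A^q$.

**Proof of (d).** We may assume that $A$ is nonempty. Put $V=\|N_A\|_r$, so that $V\ge\#A$. For $h=1,2,4,\dots$ let

$$M_h=\{R\in A:\ 4dh<t_R\le8dh\}.$$

Since $T\le4dN_A+8d\sum_hhN_{M_h}$, it suffices to bound the last sum. We have $1/q=\vartheta+(1-\vartheta)/r$, so Hölder's inequality gives

$$\|N_M\|_q\le(\#M)^\vartheta V^{1-\vartheta}\qquad\text{for every }M\subset A. \tag{A.2}$$

*Step 1: counting.* From $N_A^r\ge\sum_{R\in A}\chi_R^r$ we obtain

$$\sum_{R\in A}2^{\ell(R)(r-1)}\le V^r. \tag{A.3}$$

Together with Lemma A.1, this shows that a level of depth $\ell$ contains at most $\min(2^{\ell-h+3},V^r2^{-\ell(r-1)})$ nodes of $M_h$. The sum of these bounds over $\ell$ is $\lesssim2^{-h/r'}V$.

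At each depth there are $\lesssim n^{d-1}$ levels. For any $H\ge1$, only $\lesssim H^{d-1}$ of them consist of nodes that are not $H$-thick. Hence

$$\#M_h\lesssim n^{d-1}2^{-h/r'}V,\qquad\#\{R\in M_h\text{ not }H\text{-thick}\}\lesssim H^{d-1}2^{-h/r'}V. \tag{A.4}$$

Let $M$ be the set of $h$-thick nodes of $M_h$. Apply (3) with the genealogies $(\omega,1,1)$ and average over $\omega$. By Lemma A.2,

$$4dh\,\#M\le dh\,\#M+(d+2)\#A/h .$$

Combining this with (A.4) for $H=h$, we find

$$\#M_h\lesssim h^{-2}V. \tag{A.5}$$

*Step 2: the cases $d=1$ and $\vartheta\ne1/2$.* Let $h_0=2r'(d-1)\log_2n$. For $h>h_0$, (A.4) gives $\#M_h\lesssim2^{-h/(2r')}V$. Using (A.2) and (A.5),

$$\sum_hh\|N_{M_h}\|_q\lesssim V\Big(1+\sum_{h\le h_0}h^{1-2\vartheta}\Big).$$

As $h$ runs over powers of two, this is $\lesssim P_{p,s}^2V$ if $d=1$ or $\vartheta\ne1/2$.

*Step 3: reduction of the case $\vartheta=1/2$.* Here $q'=2r'$. With each $h$ associate $H=h^3$, and put $D(R)=\log_2V-\ell(R)$.

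Remove from $M_h$ the nodes that are not $H$-thick, and those with $D(R)<-h$. By (A.4) and (A.3), their number is at most $V$ times a quantity exponentially small in $h$. By (A.2), their total contribution is $\lesssim V$.

Split the remaining nodes of $M_h$ into $M_h'$, where $|D(R)|\le h$, and $M_h''$, where $D(R)>h$. Both sets are empty unless $H\le n$.

*Step 4: the sets $M_h'$.* We use the genealogies $(\omega,1,1)$. Suppose that $R'$ is reached after $l\ge2dh$ steps on a line starting in $M_h'$. Then $h\le D(R')\le2l$.

Let $h'$ be the largest power of two not exceeding $\max\{1,D(R')/(2d)\}$. Then $dh'\le l\le n$, so $R'\in\Sigma_\omega(h')$ by Lemma A.2(i). If $R'$ is not axial, this happens for a proportion at most $8d/D(R')$ of the values of $\omega$. The axial nodes are counted by Lemma A.2(iii).

Averaging (3) over $\omega$ therefore gives

$$4dh\,\#M_h'\le2dh\,\#M_h'+\sum_{R'\in A:\,D(R')\ge h}\frac{8d}{D(R')}+\frac{d\,\#A}{h^3}.$$

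Multiplying by $h$ and summing yields $\sum_hh^2\#M_h'\lesssim\#A$. The sets $M_h'$ are disjoint, so the Cauchy–Schwarz and Hölder inequalities give

$$\Big\|\sum_hhN_{M_h'}\Big\|_q\le\Big\|\sum_hh^2N_{M_h'}\Big\|_1^{1/2}\|N_A\|_r^{1/2}\lesssim V.$$

*Step 5: the sets $M_h''$.* It remains to prove that $\|N_{M_h''}\|_q\lesssim h^{-3/2}V$. The argument is in the spirit of Journé's lemma [14].

Take $g\ge0$ with $\|g\|_{q'}=1$, and write $g_R=\int g\chi_R$. Let $W_\tau$ be the set of $R\in A$ with $I_R\subset\{\mathcal Mg>\tau\}$. By Hölder's inequality and (2),

$$\#W_\tau\le V|\{\mathcal Mg>\tau\}|^{1/r'}\lesssim V\tau^{-2}. \tag{A.6}$$

Put $F(\tau)=\#\{R\in M_h'':g_R>\tau\}$, so that $\int gN_{M_h''}=\int_0^\infty F(\tau)\,d\tau$. The range $\tau<h^{1/2}$ contributes $\lesssim h^{-3/2}V$ by (A.5). So does the range $\tau>h^{3/2}$, by (A.6). It is thus enough to show that

$$F(\tau)\lesssim\frac V{h\tau^2}\qquad\text{for }h^{1/2}\le\tau\le h^{3/2}. \tag{A.7}$$

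Call $R$ *$v$-stable* if $j_v\ge H$ and if its ancestor $R^v$, taken $H$ steps up in direction $v$, satisfies $g_{R^v}\ge g_R-1/2$. Fix $v$, and let $M$ be the set of $v$-stable nodes counted by $F(\tau)$. Since $\tau\ge1$, we have $g_{R^v}>\tau/2$ for $R\in M$.

In the genealogy $(\omega,v,H)$, the line of $R\in M$ first moves fewer than $H$ steps in direction $v$, to a node where $H$ divides $j_v+\omega$. All the nodes met so far belong to $W_{\tau/2}$. On average over $\omega$, there are at most $\#W_{\tau/2}/H$ such endpoints. From each of them, the line enters $\Sigma_\omega(H)$ within $dH$ steps and stays there. By (3) and Lemma A.2(iii),

$$h\,\#M\le(1+d)\#W_{\tau/2}+(d+2)\#A/H\lesssim V\tau^{-2},$$

where we used $H\ge\tau^2$.

Finally we count the *unstable* nodes of $M_h''$, those that are $v$-stable for no $v$. Let $\Delta_{v,l}g$ be the $l$-th dyadic martingale difference of $g$ in the variable $x_v$, and put

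$$G=\Big(\sum_{v,l}(\mathcal M\Delta_{v,l}g)^2\Big)^{1/2}.$$

By (2) and the univariate Haar case of (1), $\|G\|_{q'}\lesssim1$.

If $R$ is unstable and $j_v\ge H$, then

$$\tfrac12<g_R-g_{R^v}=\sum_{j_v-H<l\le j_v}\int(\Delta_{v,l}g)\chi_R .$$

So $\mathcal M\Delta_{v,l}g>1/(2H)$ on $I_R$ for one of these $l$. At a point $x$, at most $4H^2G(x)^2$ pairs $(v,l)$ satisfy this inequality. Consequently, among the unstable nodes with $x\in I_R$, each coordinate takes at most $H+4H^3G(x)^2$ values.

If $G(x)\le h^2$, there are therefore $\lesssim h^{13d}$ such nodes, and each has $\chi_R(x)\le2^{-h}V$. Elsewhere we bound the sum of their $\chi_R$ by $N_A$. Integrating over $x$, the number of unstable nodes is

$$\lesssim h^{13d}2^{-h}V+V|\{G>h^2\}|^{1/r'}\lesssim h^{-4}V\le\frac V{h\tau^2}.$$

This proves (A.7), and hence (d).

**Proof of (e).** Say that an ancestor of $(i,j,k)$ has *offset* $l\in\mathbb N^d$ if its scale vector is $j-l$. Choose a power of two $h\asymp\log n$ such that $n^d\sum_{|l|\ge h}2^{-|l|/q'}\le1$.

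Let $B$ be the set of ancestors with a given offset $l$ of the nodes of $M$ in a given level. It has no more elements than $M$ has in that level, so $\|N_B\|_q\le2^{-|l|/q'}\|N_M\|_q$. There are $\lesssim n^d$ levels, and $t_R\le n+1$. Hence the offsets with $|l|\ge h$ contribute $\lesssim n\|N_M\|_q$.

For $R\in M$, let $B_R$ be the set of its ancestors with $|l|<h$, so that $\#B_R\le h^d$. In the genealogy $(0,1,1)$, the line of each of them reaches, within $dh$ steps, the ancestor obtained by rounding all coordinates down to multiples of $h$. At most $2^d$ nodes arise in this way. By (3),

$$\sum_{R'\in B_R}t_{R'}\le dh^{d+1}+2^d(n+1)\lesssim n .$$

For $g\ge0$ it follows that

$$\int g\sum_{R\in M}\sum_{R'\in B_R}t_{R'}\chi_{R'}\lesssim n\sum_{R\in M}\inf_{I_R}\mathcal Mg\le n\int N_M\,\mathcal Mg\lesssim n\|N_M\|_q\|g\|_{q'}.$$

Duality completes the proof. □

### A.4. Proof of Proposition 5.2 and Theorem 5.1

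Let $\hat S$ be the set kept by the cascade. The sequence $t_R=\hat\theta_R^2\mathbf 1\{R\notin\hat S\}/(\kappa\varepsilon^2)$ is admissible, since in each genealogy the amount poured by a rejected node stays on its line. The error on the coefficient $R$ is at most

$$|\theta_R|\mathbf 1\{R\notin A\}+\varepsilon\big(\sqrt{\kappa t_R}+|\xi_R|\big)\mathbf 1\{R\in A\}+\varepsilon|\xi_R|\mathbf 1\{R\in\hat S\}.$$

The first two terms satisfy the required bound by (1), (A.1) and the definition of $K_q(A)$. We treat the third.

*Step 1: acceptance has a local cause.* Let $0\le h\le\ell(R)$, and suppose that

$$\sum_{\operatorname{dist}(R,R')\le2h}\theta_{R'}^2\le\varepsilon^2, \tag{A.8}$$

where dist is the distance in the hierarchical graph. Assume that $R$ is accepted in some genealogy, and let $R^*$ be the node $h$ steps up its line.

Just after the turn of $R$, let $Z$ be the set of nodes whose line passes through $R^*$ and has only full tanks up to and including $R^*$. This set is connected and contains the $h+1$ nodes from $R$ to $R^*$. Tanks deeper than $R$ are still empty, so $Z$ lies within distance $2h$ of $R$.

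Liquid moves on only from full tanks. Hence all the liquid in $Z$ was poured by nodes of $Z$, and $\sum_{R'\in Z}\hat\theta_{R'}^2\ge\kappa\varepsilon^2\#Z$. By (A.8),

$$\sum_{R'\in Z}\xi_{R'}^2\ge\kappa\,\#Z/4 .$$

This last event no longer refers to the genealogy. For a fixed set of $k$ nodes, its probability is at most $2^{k/2}e^{-\kappa k/16}$. A connected set of $k$ nodes containing $R$ is traced by a walk of $2(k-1)$ steps from $R$, so there are at most $(3d)^{2k}$ of them.

Put $\delta=1/(48d)$ and $b=\max(q,1)$. By (4), $13d^2e^{-\kappa/16}\le\delta^{4b}$. Summing over $k\ge h+1$, we obtain $\mathbb P(R\in\hat S)\le2\delta^{4b(h+1)}$. The Cauchy–Schwarz inequality then gives

$$\zeta_R:=\big(\mathbb E\,|\xi_R|^{2b}\mathbf 1\{R\in\hat S\}\big)^{1/b}\lesssim\delta^{2(h+1)}.$$

*Step 2: summation.* Let $a_R=\min(|\theta_R|/\varepsilon,1)$. Let $h$ be the first integer in $[0,\ell(R)]$ for which (A.8) fails, or $h=\ell(R)+1$ if there is none. Then $\zeta_R\lesssim\delta^{2h}$: this is trivial for $h=0$ and follows from Step 1 otherwise.

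When (A.8) fails, the sum of the $a_{R'}^2$ over the same ball is at least $1$. In all cases, therefore,

$$\zeta_R\lesssim\delta^{\ell(R)}+\sum_{R'}\delta^{\operatorname{dist}(R,R')}a_{R'}^2 .$$

If $\operatorname{dist}(R,R')=l$, some dyadic rectangle of volume at most $2^l|I_{R'}|$ contains both $I_R$ and $I_{R'}$. It follows that $\chi_R\le8^l(\mathcal M\chi_{R'}^{1/2})^2$. For a given $R'$ there are at most $(3d)^l$ such nodes $R$. As $24d\delta=1/2$, we get

$$\sum_R\zeta_R\chi_R\lesssim1+\sum_{R'}\big(\mathcal M(a_{R'}\chi_{R'}^{1/2})\big)^2 .$$

By (A.1) and (2), the third term contributes $\lesssim\varepsilon+\varepsilon\|a\|_{(p)}$ to the risk. Since $N_A\ge1$, this is $\lesssim\|f-f_A\|_p+\varepsilon\|N_A\|_q^{1/2}$. Proposition 5.2 is proved.

Theorem 5.1 follows from Proposition 5.2, parts (a), (c) and (d) of Proposition 5.1, and Proposition 3.1, using $\|\cdot\|_p\le\|\cdot\|_s$. □

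### A.5. Proof of Theorem 5.2

The upper bound is Theorem 5.1. Constant signals have $\rho_s(f)\le C\varepsilon$, and the minimax risk for an unknown constant is of order $\varepsilon$. Thus $\Pi_{p,s}\gtrsim1$, and two cases remain.

In each case we take the $L$ levels of depth $n$ in one orientation, and a number $\mu$.

- If $2<p=s$, take $i=(1,0,\dots,0)$, $L=1$ and $\mu=2^{-n}$.
- If $2<p<s$ and $d\ge2$, take $i=(1,1,0,\dots,0)$, $L=n+1$ and $\mu=(\log n)^{-2r'}$.

Put $\pi=\mu/L$ and $h=\log(1/\pi)$. In both cases,

$$\pi\le1/4,\qquad\mu h^2\lesssim\mu^{1/r},\qquad2^n\mu^{1/r}\gtrsim1 .$$

Declare each node of these levels *active* with probability $\pi$, independently. Let $f=\varepsilon\sqrt h\sum_{R\text{ active}}\psi_R$. Expectations now include this prior.

*The ideal risk.* Let $A$ consist of the scaling node and the ancestors of the active nodes. Then $A\in\mathcal H$ and $f_A=f$.

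Fix a point $x$ and an offset $l\in\mathbb N^2$. Let $B_l(x)$ be the number of chosen levels $j$ for which the node of scale $j-l$ containing $x$ exists and has an active descendant of scale $j$. Then

$$N_A(x)\le1+\sum_l2^{n-|l|}B_l(x).$$

The variable $B_l(x)$ is a sum of independent Bernoulli variables, with mean at most $\mu_l=L\min(1,2^{|l|}\pi)$. Its $r$-th moment is therefore $\lesssim\mu_l^r+\mu_l$, by Rosenthal's inequality. Moreover,

$$\sum_l2^{-|l|}\mu_l\lesssim\mu h^2,\qquad\sum_l2^{-|l|}\mu_l^{1/r}\lesssim\mu^{1/r}.$$

Minkowski's inequality gives $(\mathbb E\|N_A\|_r^r)^{1/r}\lesssim2^n\mu^{1/r}$. By Proposition 3.1,

$$\big(\mathbb E\rho_s(f)^p\big)^{1/p}\lesssim\varepsilon2^{n/2}\mu^{1/s}. \tag{A.9}$$

*The Bayes risk.* Let $\tilde f$ be any estimator, with coefficients $\tilde\theta_R$, and let $\varphi$ be the standard Gaussian density. For $y\le\sqrt h$ we have

$$\pi\varphi(y-\sqrt h)\le\sqrt\pi\,\varphi(y)\le(1-\pi)\varphi(y).$$

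The other observations are independent of $(\theta_R,\hat\theta_R)$. So, for each node of the chosen levels,

$$\mathbb E|\tilde\theta_R-\theta_R|^p\ge\Big(\frac{\varepsilon\sqrt h}2\Big)^p\int\min\{\pi\varphi(y-\sqrt h),(1-\pi)\varphi(y)\}\,dy\ge\frac\pi2\Big(\frac{\varepsilon\sqrt h}2\Big)^p .$$

Since $p\ge2$, we have $\|e\|_{(p)}^p\ge\sum_R2^{\ell(R)(p/2-1)}|e_R|^p$ for every sequence $e$. Summing over the $L2^n$ nodes and using (1),

$$\big(\mathbb E\|\tilde f-f\|_p^p\big)^{1/p}\gtrsim\varepsilon\sqrt h\,2^{n/2}\mu^{1/p}.$$

Comparison with (A.9) gives $\Pi_{p,s}\gtrsim\sqrt h\,\mu^{1/p-1/s}$. In the first case this is of order $n^{1/2}$. In the second, $h\asymp\log n$ and $2r'(1/p-1/s)=\vartheta$, so it is of order $(\log n)^{1/2-\vartheta}$. □

### A.6. Proof of Theorem 5.3

In this proof, constants may also depend on $f$ and on the parameters of the theorem.

**Part (i)** follows from Theorem 5.1 with $s=p$ and Proposition 3.1. It also covers $\hat f^T$ in part (ii) when $p\le2$.

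**Part (ii).** Let $S_\lambda$ consist of the scaling node and the nodes of depth below $j(\lambda)$ with $|\theta_R|>\lambda/2$. For $\hat f^H$, put $A_\lambda=S_\lambda$. For $\hat f^T$, let $A_\lambda$ be the set of ancestors of $S_\lambda$.

We have $\#\mathcal T\lesssim n^{d-1}\varepsilon^{-2}$ and $\mathbb P(\varepsilon|\xi_R|>\lambda_\varepsilon/2)\le2\varepsilon^4$. So, with probability tending to one, the estimator kills every node outside $A_{\lambda_\varepsilon}$. Let $f$ belong to its maxiset. By continuity of $\varepsilon\mapsto\lambda_\varepsilon$, there is $\lambda_0>0$ such that

$$\|\theta\mathbf 1_{A_\lambda^c}\|_{(p)}\lesssim\lambda^\alpha\qquad(0<\lambda\le\lambda_0).$$

The coefficients in $S_\lambda\setminus A_{2\lambda}$ exceed $\lambda/2$ in modulus. Hence, for $2\lambda\le\lambda_0$,

$$\|N_{S_\lambda\setminus A_{2\lambda}}^{1/2}\|_p\lesssim\lambda^{\alpha-1}.$$

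Take $\lambda=\lambda_\varepsilon$, choose $J$ with $\lambda_0/2<2^J\lambda\le\lambda_0$, and set

$$M=S_{2^J\lambda}\cup\bigcup_{l=0}^{J-1}\big(S_{2^l\lambda}\setminus A_{2^{l+1}\lambda}\big).$$

The first set lies in the fixed finite set $S_{\lambda_0/2}$. Summing a geometric series gives $\|N_M^{1/2}\|_p\lesssim\lambda^{\alpha-1}$.

For $\hat f^H$ we have $A_\lambda=M$. For $\hat f^T$, $A_\lambda$ is the set of ancestors of $M$. By Proposition 5.1(a) in the first case, and by Proposition 5.1(e) in the second when $p>2$,

$$K_q(A_\lambda)^{1/2}\lesssim n^{1/2}\lambda^{\alpha-1}.$$

As $\varepsilon n^{1/2}\lesssim\lambda_\varepsilon$, Proposition 5.2 gives $\mathcal R_p(\hat f^C,f)\lesssim\lambda_\varepsilon^\alpha$.

**Part (iii).** Put $\sigma(j)=\max_uj_u\beta_u$. Let $A\subset\mathcal T$ be the union of the levels with $\varepsilon2^{|j|/2}\le2^{-\sigma(j)}$. By Propositions 5.1(b) and 5.2,

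$$\mathcal R_p(\hat f^C,f)\lesssim\sum_{j\in\mathbb N^d}\min\big(\varepsilon2^{|j|/2},2^{-\sigma(j)}\big).$$

For $0<a\le1$, use $\min(x,y)\le x^ay^{1-a}$ and sum over $j_u\le(l+1)/\beta_u$. This shows that the terms with $l\le\sigma(j)<l+1$ contribute $\lesssim2^{-l}(\varepsilon2^{l/\alpha})^a$. Take $a=1$ when $2^{-l}\ge\varepsilon^\alpha$, and $a=\alpha/2$ otherwise. The two geometric series in $l$ are both $\lesssim\varepsilon^\alpha$. □

### A.7. Proof of Proposition 6.1

For $A\in\mathcal H$, let $A^+$ be the set of nodes of $\mathcal T$ all of whose parents belong to $A$; it includes the roots. At most $2^d\binom{2d}d2^d\le16^d$ nodes have depth at most $d$.

Let every deeper node of $A^+$ give the weight $j_u/|j|$ to its parent in direction $u$, for a total of $1$. A node of $A$ of depth $\ell\ge d$ receives at most $2(\ell+d)/(\ell+1)\le4$. Hence

$$\#A^+\le4\,\#A+16^d .$$

Now go through $\mathcal T$ by nondecreasing depth, and write one bit for each node of $A^+$ to say whether it belongs to $A$. This is a prefix code, so $\sum_{A\in\mathcal H}2^{-\#A^+}\le1$.

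We use the following form of the theorem of Birgé and Massart [7]. Let $(E_A)$ be a finite family of finite-dimensional subspaces, with weights $x_A\ge0$ such that $\sum_Ae^{-x_A}\le1$. Then a penalized projection estimator has quadratic risk at most

$$C\min_A\big\{\operatorname{dist}(f,E_A)^2+\varepsilon^2(\dim E_A+x_A+1)\big\},$$

with an absolute constant $C$. Take $E_A=\operatorname{span}\{\psi_R:R\in A\}$ and $x_A=\#A^+\log2$. The claim follows, because $\rho_2(f)^2=\min_{A\in\mathcal H}\{\|f-f_A\|_2^2+\varepsilon^2\#A\}$. □
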